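\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\NC}{\mathrm{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\tz}{\tilde{\boldsymbol{z}}}
\newcommand{\tl}{\tilde{\boldsymbol{\lambda}}}
\newcommand{\tw}{\tilde{\boldsymbol{\omega}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bb}{\mathbf{b}}

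\title{\LARGE\bf A pathwise convergence proof for damped forward--backward
stochastic generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Franci and Grammatico (ECC, 2020) on the almost sure
convergence of a damped forward--backward algorithm in strongly monotone
stochastic games with shared constraints. We derive it from one deterministic
inequality, which shows that the algorithm converges for every square-summable
sequence of gradient errors. The proof uses neither maximal monotone operators
nor martingales, and the errors may be biased. The printed statement contains
three misprints; we correct them and show by example that each correction is
needed.
\end{abstract}

\section{Introduction}

In a stochastic generalized Nash equilibrium problem (SGNEP), several agents
minimize interdependent expected costs while sharing some constraints. A
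distributed method for such a game has two tasks. It must make the agents agree
on the multiplier of the shared constraints, and it must cope with gradients
that are only estimated from samples.

Yi and Pavel \cite{yi} solved the first task for deterministic games, with a
preconditioned forward--backward (FB) iteration modeled on the primal--dual
method of \cite{condat}. Franci and Grammatico \cite{fg} added damping and sample
average approximation (SAA) with growing batches. Their main result
\cite[Th.~1]{fg} is almost sure (a.s.) convergence to a variational equilibrium
when the pseudo-gradient is strongly monotone and Lipschitz continuous.

The proofs known to us pass through general stochastic splitting theory. One
first shows that an augmented problem is the sum of a cocoercive and a maximally
monotone operator in a suitable metric. Then \cite{fg} invokes \cite{rvv}, and
the later paper \cite{fg2} analyzes the undamped method under restricted
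cocoercivity. The shortest complete route we know is to invoke
\cite[Th.~3.2]{rvv2} with zero inertia. That theorem is proved by conditioning on
the past to cancel the noise, applying the Robbins--Siegmund theorem \cite{rs},
and concluding with the theory of stochastic quasi-Fej\'er sequences \cite{cp}.

In this paper we show that these tools can be dispensed with. The sampling error
enters only the primal update, and the primal variable is precisely the one in
which the problem is strongly monotone. Young's inequality therefore absorbs the
error along each sample path, at a cost proportional to its \emph{square}. What
remains is a telescoping sum. The only probability needed is that a nonnegative
series with summable expectations is finite a.s.

The ingredients are not new. The augmented problem and the preconditioning
matrix come from \cite{yi}. Absorbing a disturbance by strong convexity is
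familiar from dissipativity theory; the closest instance we know is the
$\mathcal L_2$-gain bound of Simpson-Porco for continuous-time saddle-point
dynamics \cite[Ex.~3.10]{sp}. The final cluster point step is the usual one for
deterministic quasi-Fej\'er sequences \cite{comb}. Our contribution is to observe
that together they replace the whole stochastic analysis. We use no lemma of
\cite{fg} or \cite{yi}, and quote only two textbook facts, stated in
Section~\ref{sec:game}, on the existence of an equilibrium and a multiplier.

\textit{Notation:} Standing Assumptions are always in force; Assumptions apply
only where invoked. We write $\|\cdot\|$ for the Euclidean norm,
$\op{col}$ for stacking, $\otimes$ for the Kronecker product and $\|M\|_\infty$
for the largest absolute row sum of a matrix $M$. If $M$ is symmetric and
positive semidefinite ($M\succeq0$), then $\|v\|_M^2=\langle Mv,v\rangle$. The
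normal cone of a nonempty closed convex set $C$ is
$\NC_C(p)=\{g\mid\langle g,y-p\rangle\le0\ \forall y\in C\}$ for $p\in C$, and is
empty for $p\notin C$. For $t>0$, the projection onto $C$ is characterized by
\begin{equation}\label{proj}
p=\op{proj}_C(y-tg)\iff -g-t^{-1}(p-y)\in\NC_C(p).
\end{equation}

\section{Stochastic generalized Nash equilibrium problem}\label{sec:game}

\subsection{Problem setup}
The setting is that of \cite{fg}. Agent $i\in\mc I=\{1,\dots,N\}$ selects
$x_i\in\Omega_i\subseteq\RR^{n_i}$. Put
$\bx=\op{col}(x_1,\dots,x_N)\in\RR^n$ and $\Omega=\prod_i\Omega_i$, and let
$\bx_{-i}$ collect the decisions of the agents other than $i$. The costs are
$\JJ_i(\bx)=\EE[J_i(\bx,\xi)]$, where $\xi$ is a random vector. Given
$A=[A_1,\dots,A_N]\in\RR^{m\times n}$ and $b=\sum_ib_i\in\RR^m$, the game is
\begin{equation}\label{game}
\forall i\in\mc I:\quad\min_{x_i\in\Omega_i}\JJ_i(x_i,\bx_{-i})
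\quad\text{s.t.}\quad A\bx\le b,
\end{equation}
and its feasible set is $\mc X=\{\bx\in\Omega\mid A\bx\le b\}$.

\begin{standassumption}
The sets $\Omega_i$ are compact and convex, and Slater's condition holds:
$\mc X$ meets the relative interior of $\Omega$.
\end{standassumption}

\begin{standassumption}
Both $\JJ_i$ and $J_i$ are convex and continuously differentiable in $x_i$.
Moreover, $J_i$ is measurable, and it is Lipschitz in $x_i$ near $\Omega_i$ with
a constant that is integrable in $\xi$.
\end{standassumption}

The pseudo-gradient is $\FF=\op{col}((\nabla_{x_i}\JJ_i)_{i\in\mc I})$. The
conditions on $J_i$ serve only to let the agents estimate $\FF$ from samples.

\begin{standassumption}\label{ass:F}
There are $\eta,\ell>0$ such that, for all $\bx,\by\in\RR^n$,
\begin{align*}
\langle\FF(\bx)-\FF(\by),\bx-\by\rangle&\ge\eta\|\bx-\by\|^2,\\
\|\FF(\bx)-\FF(\by)\|&\le\ell\|\bx-\by\|.
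\end{align*}
\end{standassumption}

A variational equilibrium (v-GNE) is a point $\bx^*\in\mc X$ with
\begin{equation}\label{vi}
\langle\FF(\bx^*),\by-\bx^*\rangle\ge0\quad\text{for all }\by\in\mc X.
\end{equation}
Varying one block of $\by$ at a time and using convexity, we see that such a
point solves all the problems in \eqref{game}. The first textbook fact we use is
that a variational inequality with a continuous, strongly monotone mapping on a
nonempty closed convex set has exactly one solution \cite[Th.~2.3.3]{fp}. From
now on $\bx^*$ is the unique v-GNE.

\subsection{Primal--dual characterization}
Condition \eqref{vi} says that $\bx^*$ minimizes the linear function
$\langle\FF(\bx^*),\cdot\rangle$ on $\mc X$. The second textbook fact is the
Karush--Kuhn--Tucker theorem under Slater's condition
\cite[Ths.~28.2, 28.3]{rock}. It gives that $\bx$ is the v-GNE if and only if,
for some $\mu\in\RR^m_{\ge0}$,
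\begin{equation}\label{kkt}
-\FF(\bx)-A^\top\mu\in\NC_\Omega(\bx),\quad
A\bx-b\in\NC_{\RR^m_{\ge0}}(\mu).
\end{equation}

\section{Damped forward--backward equilibrium seeking}

Agent $i$ stores an estimate $\lambda_i\in\RR^m$ of $\mu$ and an auxiliary
vector $z_i\in\RR^m$, which we stack into $\bl$ and $\bz$. These are exchanged
over a graph with weights $w_{ij}\ge0$, $w_{ii}=0$.

\begin{standassumption}\label{ass:graph}
The weights are symmetric and the graph is connected.
\end{standassumption}

Let $d_i=\sum_jw_{ij}$ and $d^*=\max_id_i$. The Laplacian
$\bL\in\RR^{Nm\times Nm}$ acts blockwise by $[\bL v]_i=\sum_jw_{ij}(v_i-v_j)$. By
Standing Assumption~\ref{ass:graph} it is symmetric and its kernel consists of
the vectors $\mathbf 1_N\otimes\mu$. Its range therefore consists of the vectors
whose $N$ blocks sum to zero.

At iteration $k$ of Algorithm~\ref{alg}, agent $i$ draws $N_k$ samples of $\xi$
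and forms
\begin{equation}\label{saa}
\hat F_i^k=\frac1{N_k}\sum_{s=1}^{N_k}\nabla_{x_i}J_i(\bx^k,\xi_i^{k,s}).
\end{equation}
The resulting error is $\epsilon^k=\op{col}((\hat F_i^k)_{i\in\mc I})-\FF(\bx^k)$.

\begin{algorithm}[t]
\caption{Damped stochastic FB iteration of \cite{fg}}\label{alg}
Start from $x_i^0\in\Omega_i$, $z_i^0\in\RR^m$, $\lambda_i^0\in\RR^m_{\ge0}$.
For $k=0,1,\dots$, each agent $i$ computes
\begin{align*}
\tilde x_i^k&=\op{proj}_{\Omega_i}
 \big(x_i^k-\alpha_i(\hat F_i^k+A_i^\top\lambda_i^k)\big),\\
\tilde z_i^k&=z_i^k-\nu_i[\bL\bl^k]_i,\\
\tilde\lambda_i^k&=\op{proj}_{\RR^m_{\ge0}}
 \big(\lambda_i^k+\sigma_i(A_i(2\tilde x_i^k-x_i^k)-b_i)\\
&\hspace{2.2cm}+\sigma_i[\bL(2\tz^k-\bz^k-\bl^k)]_i\big),
\end{align*}
and then applies the damping
\[
(x_i^{k+1},z_i^{k+1},\lambda_i^{k+1})
=(1-\delta)(x_i^k,z_i^k,\lambda_i^k)
+\delta(\tilde x_i^k,\tilde z_i^k,\tilde\lambda_i^k).
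\]
\end{algorithm}

\begin{assumption}\label{ass:batch}
The batch sizes obey $N_k\ge c(k+k_0)^{1+a}$ with constants $c,k_0,a>0$.
\end{assumption}

\begin{assumption}\label{ass:err}
For some $C>0$ and some $p\in\{1,2\}$, we have $\EE\|\epsilon^k\|^p\le C/N_k$
for all $k$.
\end{assumption}

The conditional bound in \cite[Ass.~3]{fg} is displayed with $p=1$ but described
as a bound on the second moment. Under either reading, taking expectations gives
Assumption~\ref{ass:err}.

\begin{standassumption}\label{ass:step}
We have $\delta\in(0,1]$, and there is
\begin{equation}\label{tau}
\tau>\max\{d^*,\ \ell^2/(2\eta)\}
\end{equation}
such that the positive step sizes of every agent satisfy
\begin{equation}\label{steps}
\begin{gathered}
\alpha_i^{-1}\ge\|A_i^\top\|_\infty+\tau,\qquad\nu_i^{-1}\ge2d_i+\tau,\\
\sigma_i^{-1}\ge\|A_i\|_\infty+2d_i+\tau.
\end{gathered}
\end{equation}
\end{standassumption}

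\begin{remark}\label{rem}
We have corrected three misprints of \cite{fg}. In the notation used there,
\eqref{tau} reads $\tau>1/(2\beta)$ for some
$0<\beta\le\min\{1/(2d^*),\eta/\ell^2\}$. This is the condition of
\cite[Th.~5.7]{yi}, and \cite{fg} prints it reversed. Also, the algorithm box of
\cite{fg} has the opposite signs in front of $A_i^\top\lambda_i^k$ and $\nu_i$.
Our signs are those of the iteration that \cite{fg} analyzes, namely its
equations (14)--(16); compare \eqref{incl} below. Section~\ref{sec:ex} shows that
convergence can fail if any one of the misprints is kept.
\end{remark}

\begin{theorem}\label{main}
Under Assumptions~\ref{ass:batch} and \ref{ass:err}, the sequence
$(\bx^k,\bz^k,\bl^k)$ of Algorithm~\ref{alg} converges a.s. The limit of $\bx^k$
is the v-GNE $\bx^*$ of \eqref{game}, and the limit of $\bl^k$ is
$\mathbf 1_N\otimes\mu$ for a possibly random $\mu$ such that $(\bx^*,\mu)$
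satisfies \eqref{kkt}.
\end{theorem}
\begin{proof}
The proof occupies Sections~\ref{sec:step} and \ref{sec:saa}.
\end{proof}

\section{Convergence analysis}

\subsection{One preconditioned forward--backward step}\label{sec:step}
Write $\bw=\op{col}(\bx,\bz,\bl)$, $\bA=\op{diag}(A_1,\dots,A_N)$,
$\bb=\op{col}(b_1,\dots,b_N)$ and
$\mc K=\Omega\times\RR^{Nm}\times\RR^{Nm}_{\ge0}$. Let $\alpha,\nu,\sigma$ be the
diagonal matrices with blocks $\alpha_iI$, $\nu_iI$, $\sigma_iI$. As in
\cite{yi,fg}, set $\mc A(\bw)=\op{col}(\FF(\bx),0,\bb+\bL\bl)$ and
\[
\setlength{\arraycolsep}{2.5pt}
S=\begin{bmatrix}0&0&\bA^\top\\0&0&\bL\\-\bA&-\bL&0\end{bmatrix},\quad
\Phi=\begin{bmatrix}\alpha^{-1}&0&-\bA^\top\\0&\nu^{-1}&-\bL\\
-\bA&-\bL&\sigma^{-1}\end{bmatrix}.
\]
The matrix $S$ is skew-symmetric. The matrices $\bL$, $2d^*I-\bL$ and, by
\eqref{steps}, $\Phi-\tau I$ are symmetric and diagonally dominant with
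nonnegative diagonal. Hence
\begin{equation}\label{psd}
0\preceq\bL\preceq2d^*I,\qquad\Phi\succeq\tau I.
\end{equation}

The first three lines of Algorithm~\ref{alg} have the form
$\tw^k=T(\bw^k,\epsilon^k)$, where the map $T$ is continuous because $\FF$ and
the projections are. The vector $S\tw+\Phi(\tw-\bw)$ equals
\[
\begin{bmatrix}
\alpha^{-1}(\tx-\bx)+\bA^\top\bl\\
\nu^{-1}(\tz-\bz)+\bL\bl\\
\sigma^{-1}(\tl-\bl)-\bA(2\tx-\bx)-\bL(2\tz-\bz)
\end{bmatrix}.
\]
So \eqref{proj}, applied to each agent's updates, shows that
$\tw=T(\bw,\epsilon)$ is equivalent to
\begin{equation}\label{incl}
-\mc A(\bw)-\op{col}(\epsilon,0,0)-S\tw-\Phi(\tw-\bw)\in\NC_{\mc K}(\tw).
\end{equation}
In particular, $\mc Z=\{\bw\mid T(\bw,0)=\bw\}$ is the solution set of
\begin{equation}\label{zero}
-\mc A(\bw)-S\bw\in\NC_{\mc K}(\bw).
\end{equation}
The next lemma is known \cite{yi}; we include its short proof.

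\begin{lemma}\label{lem:Z}
The set $\mc Z$ is nonempty. Each of its points has the form
$\op{col}(\bx^*,\bz,\mathbf 1_N\otimes\mu)$, where $(\bx^*,\mu)$ satisfies
\eqref{kkt}.
\end{lemma}
\begin{proof}
The second row of \eqref{zero} says $\bL\bl=0$, that is,
$\bl=\mathbf 1_N\otimes\mu$. Given this, the first row is the first condition in
\eqref{kkt}, and the third row reads
\[
A_ix_i-b_i+[\bL\bz]_i\in\NC_{\RR^m_{\ge0}}(\mu)\quad\text{for all }i\in\mc I.
\]
As $\bz$ varies, the left-hand sides run over all $N$-tuples with sum $A\bx-b$. A
vector is a sum of $N$ elements of a convex cone exactly when it lies in the
cone. Thus the third row holds for some $\bz$ if and only if the second condition
in \eqref{kkt} holds. Since \eqref{kkt} is solvable and forces $\bx=\bx^*$, both
claims follow.
\end{proof}

We come to the key inequality. By \eqref{tau} we can fix $\theta$ with
$\max\{d^*,\ell^2/(2\eta)\}<\theta<\tau$, and then
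\[
\kappa:=\tfrac12\min\{2\eta-\ell^2/\theta,\ \tau-\theta\}>0.
\]

\begin{lemma}\label{lem:key}
Let $\bw^*\in\mc Z$, let $\bw$ and $\epsilon$ be arbitrary, and put
$\tw=T(\bw,\epsilon)$, $u=\|\bx-\bx^*\|$ and $r=\|\tw-\bw\|$. Then
\begin{equation}\label{key}
\|\tw-\bw^*\|_\Phi^2+\kappa(u^2+r^2)
\le\|\bw-\bw^*\|_\Phi^2+\tfrac2\kappa\|\epsilon\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Test the normal vector in \eqref{incl} against $\bw^*-\tw$, test the one in
\eqref{zero} at $\bw^*$ against $\tw-\bw^*$, and add. The terms with $S$ cancel
by skew-symmetry, and $\bL\bl^*=0$. This leaves
\begin{multline}\label{basic}
\langle\Phi(\tw-\bw),\tw-\bw^*\rangle
\le-\langle\FF(\bx)-\FF(\bx^*),\tx-\bx^*\rangle\\
-\langle\bL\bl,\tl\rangle-\langle\epsilon,\tx-\bx^*\rangle.
\end{multline}
Twice the left-hand side equals
\[
\|\tw-\bw^*\|_\Phi^2-\|\bw-\bw^*\|_\Phi^2+\|\tw-\bw\|_\Phi^2,
\]
and $\|\tw-\bw\|_\Phi^2\ge\tau r^2\ge(\theta+2\kappa)r^2$. On the right-hand
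side, split $\tx-\bx^*=(\bx-\bx^*)+(\tx-\bx)$. Standing Assumption~\ref{ass:F},
\eqref{psd} and Young's inequality $2st\le s^2/\gamma+\gamma t^2$ give
\begin{align*}
-2\langle\FF(\bx)-\FF(\bx^*),\tx-\bx^*\rangle
&\le-2\eta u^2+2\ell u\|\tx-\bx\|\\
&\le-2\kappa u^2+\theta\|\tx-\bx\|^2
\end{align*}
and
\begin{align*}
-2\langle\bL\bl,\tl\rangle
&=\tfrac12\|\tl-\bl\|_{\bL}^2-\tfrac12\|\tl+\bl\|_{\bL}^2\\
&\le\theta\|\tl-\bl\|^2,\\
-2\langle\epsilon,\tx-\bx^*\rangle
&\le2\|\epsilon\|(u+r)\\
&\le\kappa(u^2+r^2)+\tfrac2\kappa\|\epsilon\|^2.
\end{align*}
As $\|\tx-\bx\|^2+\|\tl-\bl\|^2\le r^2$, the three bounds add up to at most
$-\kappa u^2+(\theta+\kappa)r^2+\frac2\kappa\|\epsilon\|^2$. Substituting into
twice \eqref{basic} yields \eqref{key}.
\end{proof}

\subsection{Sample average approximation, path by path}\label{sec:saa}

\begin{lemma}\label{lem:path}
Let $(\epsilon^k)$ be any sequence in $\RR^n$ with
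$\sum_k\|\epsilon^k\|^2<\infty$. Then the iterates
$\bw^{k+1}=(1-\delta)\bw^k+\delta T(\bw^k,\epsilon^k)$ converge to a point of
$\mc Z$.
\end{lemma}
\begin{proof}
Let $u_k=\|\bx^k-\bx^*\|$ and $r_k=\|T(\bw^k,\epsilon^k)-\bw^k\|$. Combine
\eqref{key} with the convexity of $\|\cdot\|_\Phi^2$ and telescope. For every
$\bw^*\in\mc Z$ and all $j<k$, we get
\begin{multline}\label{tel}
\|\bw^k-\bw^*\|_\Phi^2+\delta\kappa\sum_{t=j}^{k-1}(u_t^2+r_t^2)\\
\le\|\bw^j-\bw^*\|_\Phi^2+\frac{2\delta}\kappa\sum_{t\ge j}\|\epsilon^t\|^2.
\end{multline}
Since $\mc Z\ne\varnothing$, the case $j=0$ already shows that $\bx^k\to\bx^*$.
It also shows that $r_k\to0$ and that $(\bw^k)$ is bounded.

Let $\bar{\bw}$ be the limit of a subsequence of $(\bw^k)$. Since $r_k\to0$,
$\epsilon^k\to0$ and $T$ is continuous, $T(\bar{\bw},0)=\bar{\bw}$. We may
therefore take $\bw^*=\bar{\bw}$ in \eqref{tel}. The right-hand side then tends
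to zero as $j\to\infty$ along the subsequence, and it bounds
$\|\bw^k-\bar{\bw}\|_\Phi^2$ for all $k>j$. Hence $\bw^k\to\bar{\bw}$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{main}:}
By monotone convergence and Assumptions~\ref{ass:batch} and \ref{ass:err},
\[
\EE\sum_{k\ge0}\|\epsilon^k\|^p\le\frac Cc\sum_{k\ge0}(k+k_0)^{-1-a}<\infty.
\]
So, almost surely, $\sum_k\|\epsilon^k\|^p<\infty$, and then
$\sum_k\|\epsilon^k\|^2<\infty$ because $p\le2$. On each such sample path,
Lemma~\ref{lem:path} gives convergence and Lemma~\ref{lem:Z} identifies the
limit.\hfill$\blacksquare$

\subsection{Discussion}
The earlier arguments use strong monotonicity only to deduce that $\mc A$ is
cocoercive. They thereby give up the term $-2\eta u^2$, and nothing is left to
dominate $\langle\epsilon,\bx-\bx^*\rangle$. For $p=1$ this does no harm, since
the errors are then summable and the deterministic theory \cite{comb} applies.
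However, a sample average typically has an error of order $N_k^{-1/2}$, which
need not be summable under Assumption~\ref{ass:batch}. The relevant case is thus
$p=2$.

In that case \cite{rvv2} removes the linear error term by conditional
expectation, which requires unbiased samples and a supermartingale convergence
theorem. It also produces one exceptional null set for each point of $\mc Z$.
This set is uncountable, since $\bz$ can be shifted along $\ker\bL$, so a further
argument \cite[Prop.~2.3]{cp} is needed to find a common null set. In contrast,
\eqref{tel} holds on every path and for all $\bw^*\in\mc Z$ at once.

As a result, Theorem~\ref{main} needs neither independent samples nor the
zero-mean condition \cite[Ass.~2]{fg}. On the other hand, \cite{fg2,rvv2} also
cover pseudo-gradients that are merely cocoercive. These lie outside
\cite[Th.~1]{fg}, and the last example below shows that our argument does not
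extend to them.

\section{Case studies}\label{sec:ex}

The first three examples justify Remark~\ref{rem}. Take $N=2$, $m=1$,
$\Omega_i=[-1,1]$, $w_{12}=\frac12$, $\delta=1$ and the noiseless costs
$J_i=\frac12(x_i-q)^2$. Then $\eta=\ell=1$ and $d^*=\frac12$, so any
$\beta\in(0,1]$ is admissible and \eqref{tau} reads $\tau>\frac12$.

\paragraph*{The bound on $\tau$}
Let $q=0$, $A_i=0$, $b_i=1$, $\tau=\frac12$ and $\alpha_i=2$, as \eqref{steps}
allows. The printed condition $\tau<1/(2\beta)$ holds for every $\beta<1$. Yet
$\bx^{k+1}=-\bx^k$, which does not converge if $\bx^0\ne0$. This also shows that
equality cannot be allowed in \eqref{tau}.

\paragraph*{The sign in the primal update}
Let $q=1$, $A_i=1$, $b_i=0$ and $\bx^0=(1,1)$. With $-A_i^\top\lambda_i^k$ in
place of $A_i^\top\lambda_i^k$, induction gives
$x_i^{k+1}=\op{proj}_{[-1,1]}(1+\alpha_i\lambda_i^k)=1$ for any step sizes. The
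limit violates the constraint $x_1+x_2\le0$.

\paragraph*{The sign in the auxiliary update}
Let $q=0$, $A_i=0$, $b_i=1$, $\tau=1$ and $\alpha_i=\nu_i=\sigma_i=\frac12$, and
write $s^k=z_1^k-z_2^k$. With $+\nu_i$ in place of $-\nu_i$, the iteration gives
\begin{align*}
s^{k+1}&=s^k+(\lambda_1^k-\lambda_2^k)/2,\\
\lambda_1^{k+1}&=\max\{0,\ \lambda_1^k+(s^k-2)/4\},\\
\lambda_2^{k+1}&=\max\{0,\ \lambda_2^k-(s^k+2)/4\}.
\end{align*}
From $s^0=6$ and $\bl^0=0$, induction gives $s^k\ge6$, $\lambda_2^k=0$ and
$\lambda_1^k\ge k$. The multipliers diverge.

\paragraph*{The role of strong monotonicity}
Finally, replace the costs by zero, so that $\FF=0$ is cocoercive, and let
$A_i=0$ and $b_i=1$. Then
$x_i^{k+1}=\op{proj}_{[-1,1]}(x_i^k-\alpha_i\epsilon_i^k)$. Choose
$\epsilon_i^k=\pm1/(k+1)$, pushing toward one endpoint until it is reached and
then toward the other. These errors are square summable, but $x_i^k$ visits both
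endpoints infinitely often. So Lemma~\ref{lem:path} fails under cocoercivity
alone.

\section{Conclusion}
In a strongly monotone game, the damped preconditioned FB iteration converges
under every square-summable perturbation of the pseudo-gradient. Growing batches
make the sampling errors square summable with probability one, and the theorem
of Franci and Grammatico follows, together with convergence of the dual and
auxiliary variables.

\end{document}
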